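# The Exact Power of Nested Counter-Attacks in Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Marro and Lombardi (2023) proposed to defend a classifier at inference time by attacking it and flagging the inputs on which the attack succeeds. We determine how much robustness this principle can buy when the threat model is a black box and flagging a genuine input counts as an error. Suppose that each example can be confused with at most $\Delta$ others. First, we show that $k$ nested counter-attacks come within a factor of roughly $\Delta^{1/(k+1)}$ of the optimal robust error. Second, we prove unconditionally that no defense with $k$ nested exact attacks has a better exponent, even after unlimited training. Hence each additional level can turn chance accuracy into near-perfect accuracy, and no fixed number of levels suffices. Finally, our main tool, a switching lemma for graphs with a small vertex cover, shows that approximating maximum matching within a polylogarithmic factor requires depth $\Omega(\log N/\log\log N)$ for polynomial-size circuits.

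## 1. Introduction

Marro and Lombardi (2023) proved that attacking a ReLU classifier is $NP$-hard, whereas training it robustly is $\Sigma_2^P$-hard. They suggested moving the defender's effort to inference time. Their Counter-Attack (CA) defense runs one exact attack from the input and flags the input if the label can be changed. Fooling CA is $\Sigma_2^P$-hard, so the advantage passes to the defender.

This guarantee says nothing about how often *genuine* inputs are flagged. A few outliers can make CA flag everything, even when discarding those outliers would leave a perfectly robust classifier. CA is therefore offered as a complement to robust training, and a basic question remains: *can attacks run at inference time recover the robustness that a task allows?* We answer it for black-box tasks, through three contributions.

First, we introduce Nested Counter-Attack, in which a counter-attack counts only if the example it reaches withstands a counter-attack of its own. Suppose that there are $2^n$ examples, each confusable with at most $\Delta$ others. With $k$ levels of nesting, the robust error is $O(kn\Delta^{1/(k+1)})$ times the optimum.

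Second, we prove that *the exponent $1/(k+1)$ is optimal for every $k$*. This is our main result. It uses no complexity assumption. It covers every defense with $k$ nested attacks, whatever those attacks search for and however the defense was trained. In particular, some two-class tasks have optimal robust accuracy $1-2^{-n^{\Omega(1)}}$, yet no defense in the Polynomial Hierarchy does noticeably better than a constant classifier.

Finally, we derive consequences for $L^p$ attacks and for circuit complexity. Depth-$k$ circuits of quasipolynomial size cannot approximate maximum matching in $N$-vertex bipartite graphs within a factor of $N^{1/(k+2)}/\mathrm{polylog}\,N$.

## 2. Background and Formalization

**Tasks and Robust Error.** A *task* of size $n$ consists of:

- a set $X$ of inputs of polynomial length, with a metric and a radius $\varepsilon$;
- a classifier $f$ that supplies the labels;
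- a generator $g:\{0,1\}^n\to X$, whose output on a uniform *seed* is a genuine input.

We write $N=2^n$, and $B(x,\varepsilon)$ for the closed ball in $X$. The functions $f$ and $g$, membership in $X$, and the test $x'\in B(x,\varepsilon)$ are *black boxes*. Throughout, $n$ exceeds a sufficiently large absolute constant.

A *defense* $h$ maps each input to a label or to the flag $\star$. We use the robust risk with detection of Tramèr (2022).

**Definition 2.1 (Robust Error).** A seed $u$, with $x=g(u)$, is *safe* if $h(x)=f(x)$ and $h(x')\in\{f(x),\star\}$ for all $x'\in B(x,\varepsilon)$. We denote by $\mathrm{err}(h)$ the fraction of unsafe seeds, and by $\mathrm{OPT}$ its minimum over all $h$.

**The Conflict Graph.** Two seeds are *adjacent* if their inputs have different labels and are within distance $\varepsilon$. The unsafe seeds of any defense form a vertex cover of this graph. Conversely, given a vertex cover $C$, consider the defense that returns $f(x)$ on the inputs generated by seeds outside $C$ and flags everything else. It is safe outside $C$. Thus $N\cdot\mathrm{OPT}$ is the minimum size of a vertex cover. We let $\Delta\ge1$ be a known upper bound on the degrees.

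**Levels.** An exact attack on a model adds one quantifier to the complexity of running that model (Marro and Lombardi, 2023, Corollary 3.6). We therefore measure nesting by quantifiers.

**Definition 2.2 (Level-$k$ Defense).** A *level-$k$ defense with budget $T$* is a program of at most $T$ bits that asks at most $T$ adaptive questions on each input. A question is a sentence
$$Q_1z_1\cdots Q_kz_k.\ \varphi(z_1,\dots,z_k),\qquad Q_i\in\{\exists,\forall\},\quad z_i\in\{0,1\}^T,$$
written in at most $T$ bits. Here $\varphi$ is a program that makes at most $T$ calls to the black boxes.

CA has level 1. Every polynomial-time algorithm with a $\Sigma_k^P$ oracle, relative to the black boxes, has level $k$ and polynomial budget. The program may be chosen after the whole task is known. It can therefore contain random seeds, or parameters obtained by unlimited training.

## 3. A Hierarchy of Inference-Time Defenses

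In this section, we determine the approximation ratio available at each level. All proofs are in the appendices.

### 3.1. Intuition

Fix a small vertex cover and call its members outliers. Our results rest on three observations:

- Ordinary examples are adjacent only to outliers, so their average degree is far below the maximum. One attack, aimed at a random sample of the data, detects the vertices of highest degree.
- Outliers of lower degree remain hidden. Their edges to ordinary examples are outnumbered by the edges that *every* example has to high-degree outliers.
- Detecting them requires an attack that ignores the outliers already found. Such an attack has another attack nested inside it.

Our hard tasks contain $k+1$ layers of outliers with geometrically decreasing degrees. The difficulty is that a quantifier may search for any pattern anywhere in the graph. We prove that it can nevertheless get past only one layer.

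### 3.2. Nested Counter-Attack

Let $S_1,\dots,S_k$ be sets of seeds, described by short hash functions. Every input survives round 0. An input $x$ *survives round $j$* if it survives round $j-1$ and the following attack fails:

> Find $v\in S_j$ such that $g(v)\in B(x,\varepsilon)$, $f(g(v))\ne f(x)$, and $g(v)$ survives round $j-1$.

The defense $\mathrm{CA}_k$ returns $f(x)$ if $x$ is in the range of $g$ and survives round $k$. Otherwise, it returns $\star$.

**Theorem 3.1 ($k$ nested counter-attacks achieve exponent $1/(k+1)$).** *Let $1\le k\le n$. There is a distribution over $S_1,\dots,S_k$, depending only on $n$, $k$ and $\Delta$, such that $\mathrm{CA}_k$ is a polynomial-time level-$k$ defense and, on every task with degrees at most $\Delta$,*
$$\mathbb E\,[\mathrm{err}(\mathrm{CA}_k)]\le 15\,kn\,\Delta^{1/(k+1)}\cdot\mathrm{OPT}.$$

The theorem holds for any number of classes and requires no training.

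### 3.3. Optimality

We now state our main result.

**Theorem 3.2 (No level-$k$ defense has a better exponent).** *There is an absolute constant $c$ with the following property. For all integers $k\ge1$ and $T\ge n$, and all $1\le\Delta\le N^{(k+1)/(k+2)}$, there is a task with two balanced classes and degrees at most $\Delta$ such that*
$$\mathrm{OPT}\le T^c\,\Delta^{-1/(k+1)},$$
*while every level-$k$ defense $h$ with budget $T$ has $\mathrm{err}(h)\ge \frac12-\frac1T$.*

In these tasks the data are uniform on $\{0,1\}^n$, and the label is the first bit. A constant classifier has error $1/2$.

Together, the two theorems locate a threshold at $\mathrm{OPT}\approx\Delta^{-1/(k+1)}$, up to polynomial factors when the budget is polynomial. Below it, $k$ levels always give high robust accuracy. Above it, they may give essentially nothing.

**Corollary 3.3.** *For each fixed $k\ge1$, there are tasks on which $\mathrm{CA}_{k+1}$ has expected error $2^{-\Omega(n)}$, while every level-$k$ defense with budget $2^{o(n)}$ has error at least $\frac12-2^{-\Omega(n)}$.*

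**Corollary 3.4.** *There is a sequence of tasks with $\mathrm{OPT}\le2^{-\Omega(n^{2/3})}$ on which every defense of constant level and polynomial budget has error at least $\frac12-o(1)$. With a polynomial budget, $\Theta(n/\log n)$ levels are necessary and sufficient to guarantee error $\mathrm{poly}(n)\cdot\mathrm{OPT}$.*

An exact attack, one level above the defender, finds the adversarial examples behind these errors whenever the error is not simply a rejected or mislabeled genuine input. In this sense, **no fixed amount of nesting ends the contest between attack and defense.**

### 3.4. Relevance of the Result and Related Work

**Robust Classification.** The link between robust inference and vertex cover is due to Feige, Mansour and Schapire (2015); see also Bhagoji et al. (2019). Black-box threat models were studied by Montasser et al. (2021). Bubeck et al. (2019) and Degwekar et al. (2019) exhibit tasks on which robust classifiers exist but are hard to learn or evaluate. Their lower bounds do not address a defender with $NP$ access to the generator. Ours withstand any fixed number of such oracles. Unlike the worst-case results of Marro and Lombardi (2023), they also concern the error over the data distribution.

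**Graph Algorithms.** Theorem 3.1 adapts the degree-peeling algorithm of Parnas and Ron (2007), using sampling so that each round costs one quantifier. Kuhn, Moscibroda and Wattenhofer (2016) proved a lower bound of the form $\Delta^{\Omega(1/k)}/k$ for $k$-round distributed vertex cover, and their use of many degree scales inspired our layers. Their bound relies on an algorithm seeing only a local neighborhood, whereas a single quantifier can inspect the entire graph.

**Circuit Lower Bounds.** We follow the restriction method of Håstad (1986); see also Håstad et al. (2017). Standard restrictions set edges to 1 independently, which creates a large matching and destroys the promise on $\mathrm{OPT}$. Our switching lemma sets an edge to 1 only if it touches a small set of vertices. Its proof combines theorems of Park and Pham (2024) and of Paturi, Pudlák and Zane (1999) with a replacement argument in the style of McDiarmid (1980). Mantri (2026) also passes from sensitivity to certificates to switching, for a different distribution.

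## 4. Consequences for $L^p$ Attacks and Circuits

### 4.1. $L^p$ Attacks

In the formalization of Marro and Lombardi, balls are intersected with an input space $X$. This also models attacks that must preserve the validity of an input. For classifiers that do not flag, a black-box validity test is enough for our lower bound.

**Corollary 4.1.** *There is a constant $c'$ such that, for all $0<p\le\infty$, $k\ge1$ and $T\ge n$, some two-class $L^p$ task in dimension $2n$ has the following properties. Its only black box is membership in $X$. Some classifier that never flags has error at most $T^{c'}2^{-n/(k+3)}$. Every level-$k$ classifier with budget $T$ that never flags has error at least $\frac12-\frac1T$.*

We do not prove a lower bound for *explicit* tasks, in which all black boxes are replaced by polynomial-size circuits. Since $\mathrm{CA}_n$ runs in polynomial space, an explicit version of Corollary 3.4 would separate $PSPACE$ from the Polynomial Hierarchy. We can show, however, that ordinary $L^\infty$ balls are as hard as any efficiently computable metric.

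**Theorem 4.2 ($L^\infty$ is universal).** *Every explicit two-class task can be converted in polynomial time into an explicit task on the whole of $\{-1,0,1\}^d$, with $L^\infty$ balls of radius 1 and no larger $\mathrm{OPT}$. For $k\ge1$, a level-$k$ defense with error $\rho$ for the new task yields one with error at most $4\rho$ for the original task, with a polynomial increase in budget.*

Thus a fixed-level defense with polynomial ratio for explicit $L^\infty$ tasks would yield one for all explicit two-class tasks. By Theorem 3.2, that conclusion cannot be reached by black-box methods.

### 4.2. Approximate Matching

We consider circuits with unbounded fan-in AND and OR gates and free negations. They read the adjacency matrix of a bipartite graph on $N=2^n$ vertices.

**Theorem 4.3 (Approximate matching requires large depth).** *Let $T\ge n$. No depth-$k$ circuit with at most $2^T$ gates accepts all graphs with a matching of size $N/4$ and rejects all graphs whose maximum matching has size at most $T^cN^{1-1/(k+2)}$.*

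Taking $T=O(\log N)$ gives the depth bound stated in the abstract. Exact matching is hard for these circuits because it computes majority. That argument does not extend to approximation, since approximate majority has constant depth. To our knowledge, Theorem 4.3 is the first superconstant depth bound for approximating the matching size within polylogarithmic factors.

## 5. Conclusion

We determined the power of defenses built from nested attacks on black-box tasks: $k$ levels give the ratio $\Delta^{1/(k+1)}$, up to polynomial factors. A sampled, iterated form of Counter-Attack is therefore optimal at every level, and every level is stronger than the previous one. The main remaining question is whether access to the code of an explicit task allows a fixed-level defense to do better.

## A. Proof Preliminaries

### A.1. Notation

A *$\rho$-random* subset contains each element independently with probability $\rho$. We identify a set of edges with its indicator vector. A *certificate* for a Boolean function at a point is a set of coordinates whose values at that point force the function's value. For a DNF term $t$, we denote by $t^+$ and $t^-$ its sets of positive and negated variables, which we may assume disjoint. The *width* of a DNF or CNF is the size of its largest term or clause.

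### A.2. Cited Results

A family $\mathcal F$ of sets is *$\theta$-small* if there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{S\in\mathcal G}\theta^{|S|}\le\frac12$. We may assume that each member of $\mathcal G$ is contained in a member of $\mathcal F$.

**Theorem A.1 (Park and Pham, 2024).** *There is a constant $K\ge1$ with the following property. Let $w\ge2$ and $K\theta\log w\le1$. If a family of sets of size at most $w$ is not $\theta$-small, then a $(K\theta\log w)$-random set contains one of its members with probability at least $1/2$.*

**Theorem A.2 (Paturi, Pudlák and Zane, 1999).** *A width-$w$ CNF on $M$ variables has at most $2^{M-r/w}$ satisfying assignments for which at least $r$ different single-bit flips falsify it.*

We also use Harris's inequality: under a product measure, an increasing event and a decreasing event are negatively correlated. Besides the usual Chernoff bounds, we use the following form. A sum of independent $[0,1]$-valued variables with mean at most $r/6$ reaches $r$ with probability at most $2^{-r}$.

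### A.3. Thin Sets

A random set is *$\pi$-thin* if its law is a mixture of product distributions whose marginals are all at most $\pi$.

**Lemma A.3.** *Let $Y$ be $\frac1{6W}$-thin. An adaptive procedure that tests at most $(s+1)W$ distinct elements finds more than $s$ members of $Y$ with probability at most $2^{-s}$.*

*Proof.* Condition on the component of the mixture. The probability is at most $\binom{(s+1)W}{s+1}(6W)^{-s-1}\le(e/6)^{s+1}$. ∎

## B. Proof of Theorem 3.1

Let $\lambda=\Delta^{1/(k+1)}$ and $\Delta_j=\lambda^{k+1-j}$. If $\Delta_j\le2$, let $S_j$ contain all seeds. Otherwise, let $S_j$ be the union of $3n$ independent samples. Each sample is pairwise independent, with a rate in $[2/\Delta_j,4/\Delta_j]$ that is a power of two. Affine hash functions provide such samples. In both cases, each seed lies in $S_j$ with probability at most $12n/\Delta_j$.

**Level.** An input $x$ survives round $j$ iff, for all $i\le j$ and all $v\in S_i$ in conflict with $x$, the input $g(v)$ does not survive round $i-1$. Unfolding this gives at most $k$ alternating quantifiers over pairs $(i,v)$, followed by a polynomial-time predicate. Membership in the range of $g$ is a separate question with one quantifier.

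**Error.** If $\mathrm{OPT}=0$, there are no edges and the error is 0. Assume therefore that $\mathrm{OPT}\ge1/N$. Let $C$ be a minimum vertex cover, and let $U_j$ be the set of seeds whose inputs survive round $j$.

Call round $j$ *good* if every member of $U_j$ has at most $\Delta_j$ neighbors in $U_{j-1}$. By Chebyshev's inequality, one sample misses a fixed set of more than $\Delta_j$ seeds with probability at most $1/2$. Since $U_{j-1}$ is independent of $S_j$, round $j$ is good except with probability $N2^{-3n}$. The event that some round is not good thus contributes at most $k2^{-2n}\le\mathrm{OPT}$ to the expected error.

Suppose that the rounds before $j$ are good, so that the degrees within $U_{j-1}$ are at most $\Delta_{j-1}$. A seed outside $C$ is removed in round $j$ only if it has a neighbor in $C\cap U_{j-1}\cap S_j$. The expected number of such seeds is at most
$$|C|\cdot\frac{12n}{\Delta_j}\cdot\Delta_{j-1}=12n\lambda|C|.$$

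An unsafe seed either lies in $C$, or was removed, or lies in $U_k$ and has a neighbor in $C\cap U_k$. If round $k$ is good, at most $\lambda|C|$ seeds are of the last kind. The expected error is therefore at most $(2+12kn\lambda+\lambda)\,\mathrm{OPT}\le15kn\lambda\,\mathrm{OPT}$. ∎

## C. Proof of Theorem 3.2

### C.1. The Task

Let $X=\{0,1\}^n$, let $g$ be the identity, and let $f$ return the first bit. Denote the two classes by $V_0$ and $V_1$. Given a bipartite graph $G$ between them, place adjacent inputs at distance $\varepsilon$ and all other distinct inputs at distance $2\varepsilon$. This is a metric, and its conflict graph is $G$. Each black-box call depends on at most one entry of the adjacency matrix.

**Parameters.** The following quantities and their reciprocals are bounded by a fixed polynomial in $T$:
$$s=10T^2,\qquad w=5ns,\qquad M=64w(w+5),\qquad w'=T(s+1)w,$$
$$\tau=\frac1{4Tw},\qquad \beta=\frac{\tau}{24w'M},\qquad D=\frac{12w^3}{\beta},\qquad P=\frac{32Kw^4D\log w}{\beta}.$$

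Choose $c$ such that $T^c\ge4(TM+1)P$, and let $\lambda=\Delta^{1/(k+1)}$. If $\lambda\le2T^c$, a perfect matching satisfies the theorem. Assume therefore that $\lambda>2T^c$, which implies $k<n$. Set
$$\alpha=\frac P\lambda,\qquad m=\Big\lceil\frac{w^3}{\alpha\beta}\Big\rceil,\qquad \theta=\frac1{4wDmK\log w},\qquad q=\frac\theta4.$$
Then $\alpha<1$, $\ \alpha/P\le q\le\beta$, and $M\beta+q\le\frac1{6w}$. The assumption on $\Delta$ gives $\Delta/N\le1/\lambda\le\alpha$.

**Definition of $G$.** Let $H_0$ be a $(\Delta/N)$-random subset of $V_0\times V_1$. Pairs outside $H_0$ are absent from $G$, and pairs in $H_0$ are undecided. Round $j=1,\dots,k$ acts on the undecided set $H_{j-1}$ as follows:

1. Each edge independently receives each color $i\in\{1,\dots,M\}$ with probability $\beta$, the mark $*$ with probability $q$, and nothing otherwise. These outcomes are mutually exclusive.
2. Draw independent $\alpha$-random vertex sets $A_1,\dots,A_M$. The *batch* $E_i$ consists of the edges of color $i$ that touch $A_i$.
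3. Draw a uniform $b\in\{0,1\}^M$, and call color $i$ *active* if $b_i=1$. Add $E=\bigcup_{b_i=1}E_i$ to $G$.
4. The edges marked $*$ form $H_j$. All remaining edges are absent from $G$.

For the *last layer*, draw a $\beta$-random $R\subseteq H_k$ and an $\alpha$-random vertex set $A$. Add to $G$ the edges of $R$ that touch $A$.

Given $H_0$ and the first $j$ rounds, $G\cap H_j$ is $\frac1{6w}$-thin, and for $j=k$ it is $\beta$-thin. Indeed, its edges are independent once all later vertex sets and activation bits are fixed.

**Lemma C.1.** *With probability at least $2/3$, all of the following hold:*

1. *$H_0$ has degrees at most $\Delta$.*
2. *$H_0$ is locally sparse: any vertex set with at most $m$ vertices on each side spans at most $Dm$ edges.*
3. *$R$ has an edge between any $\frac{\alpha N}{4T}$ or more vertices of $V_1$ and any $\frac NT$ or more vertices of $V_0$.*
4. *The vertex sets drawn above, which together cover $G$, contain at most $T^cN/\lambda$ vertices.*

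*Proof.* Each degree has mean $\Delta/2$, so item 1 fails with probability at most $Ne^{-\Delta/6}$.

A set as in item 2 spans at most $\alpha m^2\le Dm/6$ edges in expectation. Item 2 thus fails with probability at most $N^{2m}2^{-Dm}$.

The set $R$ is $(\Delta q^k\beta/N)$-random, and $\Delta q^k\alpha\beta\ge P\beta\ge8T^2$. Two sets as in item 3 therefore span at least $2N$ edges in expectation. Item 3 fails with probability at most $2^Ne^{-2N}$.

Finally, the vertex sets have expected total size $(kM+1)\alpha N$. By Markov's inequality, item 4 fails with probability at most $1/4$. ∎

### C.2. The Switching Lemma

Call a Boolean function *tame* if it has a certificate of size at most $w$ at every point with at most $s$ ones. Tameness is preserved by negation.

**Lemma C.2.** *Let $H$ be locally sparse, and let $\Phi$ be a width-$w$ DNF on its edges. Apply one round to $H$, obtaining present edges $E$ and undecided edges $H'$. Except with probability $2^{-s}$, the function $Y\mapsto\Phi(E\cup Y)$ on subsets of $H'$ is tame.*

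*Proof.* Wherever the value is 1, a satisfied term is a certificate. To handle the value 0, fix $Y_0\subseteq H$ with $|Y_0|\le s$. Let $\Psi$ be the DNF obtained from $\Phi$ by setting the edges of $Y_0$ to 1.

Let the *state* $\sigma$ consist of $b$ and, for each active $i$, the set $A_i$ and the edges of color $i$. The state determines $E$. Call an edge *free* if it is outside $Y_0$ and has no active color. Given $\sigma$, the free edges are independent. Each takes any given inactive color with a probability in $[\beta,2\beta]$, and takes the mark $*$ with probability at most $2q=\theta/2$. Define
$$\mathcal F=\{\,t^+\setminus E\ :\ t\text{ is a term of }\Psi,\ \ t^-\cap E=\emptyset,\ \ \text{all edges of }t^+\setminus E\text{ are free}\,\}.$$
Call $\sigma$ *rich* if $\Psi(E)=0$ and $\mathcal F$ is not $\theta$-small.

**Step 1: if $\sigma$ is rich and $i$ is inactive, then $\Pr[\Psi(E\cup E_i)=1\mid\sigma]\ge1/8$.**

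List each member of $\mathcal F$ in a fixed order as $e_1,\dots,e_r$, and replace it by $\{(e_1,1),\dots,(e_r,r)\}$. The new family is not $\theta$-small. Otherwise, erasing the indices from a witness would preserve the size of each of its sets and give a witness for $\mathcal F$.

Let $Z_1,\dots,Z_w$ be independent $\frac1{4wDm}$-random sets of free edges. By Theorem A.1, the following event has probability at least $1/2$:
$$\text{some member }e_1,\dots,e_r\text{ of }\mathcal F\text{ has }e_l\in Z_l\text{ for all }l\le r.\tag{1}$$

A *small batch* is drawn by choosing an $(\alpha/w)$-random vertex set and a $(\beta/w)$-random set of free edges, and keeping the chosen edges that touch a chosen vertex. We replace $Z_1,\dots,Z_w$ by independent small batches, one at a time.

Fix all sets except the $l$-th. Either (1) holds regardless of that set, or it holds exactly when that set meets some fixed set $\Gamma$ of free edges. In the latter situation there are two cases:

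- $\Gamma$ has fewer than $m$ endpoints on each side. Then $|\Gamma|\le Dm$, so $Z_l$ meets $\Gamma$ with probability at most $\frac1{4w}$.
- $\Gamma$ has $m$ distinct endpoints on one side. Select one edge of $\Gamma$ at each. Each selected edge is chosen together with that endpoint with probability $\alpha\beta/w^2$, independently of the others. A small batch thus misses $\Gamma$ with probability at most $e^{-w}\le\frac1{4w}$.

In either case, the replacement lowers the probability of (1) by at most $\frac1{4w}$. Hence the union of $w$ small batches contains a member of $\mathcal F$ with probability at least $1/4$. This union can be coupled to lie inside $E_i$, so the same bound holds for $E_i$.

It remains to handle negated variables. Condition also on $A_i$, so that $E_i$ has a product distribution. Among the terms with $t^-\cap E=\emptyset$, consider the first with $t^+\setminus E\subseteq E_i$. For a fixed $t$, given this inclusion, the event that $t$ is first is decreasing in the other edges. By Harris's inequality, given that $t$ is first, $E_i$ meets $t^-$ with probability at most $2\beta w\le1/2$. If it does not, $t$ is satisfied by $E\cup E_i$. This proves Step 1.

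**Step 2: $\Pr[\sigma\text{ is rich}]\le2^{-w}$.**

Fix all colors and all sets $A_i$. The indicator that an edge lies in $E$ is then either 0 or a single bit $b_i$. Thus $\neg\Psi(E)$ is a width-$w$ CNF in $b$. By Theorem A.2,
$$\Pr\big[\Psi(E)=0,\text{ and }\Psi(E\cup E_i)=1\text{ for at least }M/64\text{ inactive }i\big]\le2^{-M/(64w)}=2^{-w-5}.$$

Now condition instead on a rich state with at least $M/4$ inactive colors. By Step 1, the expected fraction of inactive $i$ with $\Psi(E\cup E_i)=1$ is at least $1/8$. This fraction is therefore at least $1/16$ with probability at least $1/16$, and then the displayed event occurs. Fewer than $M/4$ colors are inactive with probability at most $e^{-M/8}$. Hence
$$\Pr[\sigma\text{ is rich}]\le16\cdot2^{-w-5}+e^{-M/8}\le2^{-w}.$$

**Step 3: other states give short certificates.**

Condition on a state that has $\Psi(E)=0$ and is not rich. Let $\mathcal G$ witness that $\mathcal F$ is $\theta$-small; its members are nonempty. A collection of pairwise disjoint members of $\mathcal G$, of total size $r$, lies inside $H'$ with probability at most $2^{-r}\theta^r$. The sum of $\theta^r$ over all such collections is at most
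$$\prod_{S\in\mathcal G}\big(1+\theta^{|S|}\big)\le e^{1/2}<2.$$

Let $C$ be the union of a maximal disjoint collection of members of $\mathcal G$ inside $H'$. By the above, $|C|\le w-s$ except with probability $2^{1-w+s}$. By maximality, $C$ meets every member of $\mathcal F$ contained in $H'$.

Suppose that $Y_0\subseteq Y\subseteq H'$ and $Y\cap C=\emptyset$. If $E\cup Y$ satisfied a term $t$ of $\Psi$, then $t^+\setminus E$ would be a member of $\mathcal F$ contained in $Y$, which is impossible. So, whenever $Y_0\subseteq H'$, the set $Y_0\cup C$ is a certificate at $Y_0$.

There are at most $2^{2ns}$ choices of $Y_0$. The total failure probability is at most $2^{2ns}(2^{-w}+2^{1-w+s})\le2^{-s}$. ∎

### C.3. Removing the Quantifiers

**Lemma C.3.** *Every tame function has a decision tree of depth at most $(s+1)w$ that either gives up or finds a certificate of size at most $w$ at its input. On a $\frac1{6w}$-thin input, it gives up with probability at most $2^{-s}$.*

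*Proof.* Let $Y_0$ be the set of ones found so far, initially empty. Query a certificate at $Y_0$. If no new one is found, this is also a certificate at the input, and we stop. Otherwise, update $Y_0$ and repeat, giving up once $|Y_0|>s$. There are at most $s+1$ iterations, and Lemma A.3 applies. ∎

A *level-0 gate* is a decision tree of depth at most $T$ on the adjacency matrix. A *level-$j$ gate* is an OR, possibly negated, of possibly negated level-$(j-1)$ gates.

**Lemma C.4.** *Fix a locally sparse $H_0$ and a circuit with at most $2^{4T^2}$ gates of levels $0,\dots,k$. Each level-$k$ gate has a decision tree on $H_k$ of depth at most $(s+1)w$, determined by the $k$ rounds, such that the following holds. Except with probability $2^{-T}$, all these trees, on input $G\cap H_k$, return the values of their gates on $G$.*

*Proof.* To each level-$j$ gate $\psi$ we assign a function $\tilde\psi$ on subsets of $H_j$, determined by the first $j$ rounds. At level 0, it is the restriction of $\psi$ to $H_0$, which is tame.

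Consider an OR gate $\psi$ at level $j$. Let $\Phi$ be the disjunction of all terms of width at most $w$ that force the function assigned to one of its inputs to be 1, taking negations into account. Let $\tilde\psi$ be $\Phi$ restricted by round $j$. For a negated gate, negate the result.

Say that $\psi$ *fails* if $\tilde\psi$ is not tame, or if its tree from Lemma C.3 gives up on $G\cap H_j$. Since $\Phi$ is fixed before round $j$, Lemmas C.2 and C.3 bound the probability of failure by $2^{1-s}$. Hence no gate fails, except with probability $2^{4T^2+1-s}\le2^{-T}$.

If no gate fails, we claim that $\tilde\psi(G\cap H_j)=\psi(G)$ for all $\psi$. By induction, the functions assigned to the inputs of $\psi$ have the correct values at $G\cap H_{j-1}$. Each also has a certificate of size at most $w$ there. So $\Phi(G\cap H_{j-1})=1$ exactly when some input is 1, which proves the claim. The trees of Lemma C.3 at level $k$ are the required trees. ∎

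There are at most $2^{T+1}$ possible questions. Each unfolds into at most $(k+1)2^{kT}$ gates, one for each assignment to a prefix of its quantified strings. Lemma C.4 therefore applies to all questions at once.

Say that a defense *accepts* $v$ if $h(v)=f(v)$. Answering its questions with these trees gives, for each defense and each vertex $v$, a tree of depth at most $w'$ on $H_k$. Except with probability $2^{-T}$, all of these trees decide acceptance correctly.

### C.4. The Last Layer

**Lemma C.5.** *Fix $H_k$ and, for each vertex, a decision tree on $H_k$ of depth at most $w'$. Let $I\subseteq V_1$ be the set of vertices whose trees accept $Y=G\cap H_k$. Except with probability $2^{1-s}$, if $|I|\ge\frac NT$ then $|I\cap A|\ge\frac{\alpha N}{4T}$.*

*Proof.* Fix $Y_0\subseteq H_k$ with $|Y_0|\le s$, and run all trees on $Y_0$. Call an edge *heavy* for $Y_0$ if more than $\tau N$ of these runs query it, and *light* otherwise. There are at most $w'/\tau$ heavy edges. Call a vertex *disturbed* if its run queries a light edge of $R\setminus Y_0$.

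The number of disturbed vertices is bounded by a sum of independent variables in $[0,\tau N]$, with mean at most $\beta w'N\le\tau N$. Except with probability $2^{-w}$, it is at most $w\tau N=\frac N{4T}$.

Let $J$ be the set of undisturbed vertices of $V_1$ whose trees accept $Y_0$. This set is independent of $A$. If $|J|\ge\frac N{2T}$, then $|J\cap A|\ge\frac{\alpha N}{4T}$ except with probability $e^{-\alpha N/(16T)}$. This is at most $2^{-w}$, because $\alpha N\ge P$.

Both conclusions hold for all $Y_0$ simultaneously, except with probability $2^{2ns+1-w}\le2^{-s}$.

We now choose $Y_0$. Start from the empty set, test all heavy edges, add those that lie in $Y$, and repeat until nothing is added. Since $\beta\le\tau/(6w')$, Lemma A.3 shows that this ends with $|Y_0|\le s$, except with probability $2^{-s}$.

For this $Y_0$, every undisturbed vertex has the same run on $Y$ as on $Y_0$. Indeed, the edges of $Y_0$ lie in $Y$. The other heavy edges are outside $Y$, and the other light edges that the run queries are outside $R\supseteq Y$. Hence $J\subseteq I$ and $|J|\ge|I|-\frac N{4T}$, and the lemma follows. ∎

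There are at most $2^{T+1}$ defenses. With positive probability, the conclusions of Lemmas C.1 and C.4 hold, and that of Lemma C.5 holds for every defense. Fix such a graph $G$. By Lemma C.1, it has the required degrees and the required $\mathrm{OPT}$.

Suppose that some defense has error below $\frac12-\frac1T$. Then each side has more than $N/T$ safe vertices. Safe vertices are accepted, so at least $\frac{\alpha N}{4T}$ vertices of $A\cap V_1$ are accepted. By item 3 of Lemma C.1, an edge of $R$ joins one of them, $v$, to a safe vertex $u\in V_0$. This edge touches $A$, so it belongs to $G$. Then $v\in B(u,\varepsilon)$ and $h(v)=f(v)\ne f(u)$, which contradicts the safety of $u$. ∎

### C.5. Proof of Corollary 3.3

Apply Theorem 3.2 with $\Delta=2^{n/2}$ and $T=\lfloor2^{\gamma n/c}\rfloor$, where $\gamma=\frac1{4(k+1)(k+2)}$. By Theorem 3.1, $\mathrm{CA}_{k+1}$ has expected error at most
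$$15(k+1)n\,T^c\,\Delta^{\frac1{k+2}-\frac1{k+1}}\le15(k+1)n\,2^{-\gamma n}.\qquad∎$$

### C.6. Proof of Corollary 3.4

For the first claim, take $\Delta=2^{n/2}$, $k=\lfloor n^{1/3}\rfloor$ and $T=2^k$.

For the second, Theorem 3.2 forces a ratio of at least $2^{n/(2k+2)}/(4T^c)$. When $T$ is polynomial, this is polynomially bounded only if $k=\Omega(n/\log n)$. Conversely, Theorem 3.1 with $\Delta=N$ and $k=\lceil n/\log n\rceil$ gives a polynomial ratio. ∎

## D. Proof of Corollary 4.1

Take $G$ from Theorem 3.2 with level $k+1$, with $\Delta=N^{(k+2)/(k+3)}$, and with a sufficiently large budget polynomial in $T$. Write the vertices as vectors in $\{-1,1\}^n$. The genuine inputs are $(2u,0)$ for $u\in V_0$ and $(0,2v)$ for $v\in V_1$. The space $X$ also contains the midpoint $(u,v)$ of each edge of $G$. Let $\varepsilon=(2n)^{1/p}$, read as 1 when $p=\infty$.

The ball around a genuine input contains exactly the midpoints of its own edges, together with some genuine inputs of its own class. Label each genuine input correctly, and give each midpoint the class of an endpoint outside a minimum vertex cover, if there is one. This classifier has the claimed error.

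Let $h$ be a level-$k$ classifier that never flags. Its safe vertices form an independent set, since adjacent vertices share a midpoint. If $k\ge n$, then $G$ is a perfect matching and we are done. Otherwise, safety of a vertex is a universal statement about a level-$k$ computation. By the standard merging of quantifiers, it is one question with $k+1$ quantifiers and a budget polynomial in $T$.

Accepting the safe vertices and flagging the rest is therefore a level-$(k+1)$ defense for the task of Appendix C. Its error equals that of $h$, and Theorem 3.2 applies. ∎

## E. Proof of Theorem 4.2

We use a masking idea from zero-knowledge proofs (Feige, Lapidot and Shamir, 1999). By the Cook–Levin construction, there is a polynomial-size 3CNF $\chi(x,y,z)$ that is satisfiable in $z$ iff $y\in B(x,\varepsilon)$. Attach to each genuine input a uniform *mask*, with one bit for each variable of $\chi$. Call a class-0 pair $(x,r)$ and a class-1 pair $(y,r')$ *compatible* if $r\oplus r'$ satisfies $\chi$ and begins with $(x,y)$.

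Incompatibility is a union of polynomially many events of the form "$(x,r)$ has property $\mathcal P$ and $(y,r')$ has property $\mathcal Q$". Two such events suffice for each bit of $x$ or $y$, and eight for each clause.

Create one coordinate for each event. It equals $1$ on class-0 pairs with $\mathcal P$, equals $-1$ on class-1 pairs with $\mathcal Q$, and equals 0 otherwise. One further coordinate holds the label. Pairs from different classes are then within $L^\infty$ distance 1 iff they are compatible.

Compatible pairs come from conflicting inputs. Hence vertex covers lift, and $\mathrm{OPT}$ does not increase. Conversely, suppose that $x$ and $y$ conflict, with witness $z$. Then $r\mapsto r\oplus(x,y,z)$ matches the masks of $x$ bijectively with compatible masks of $y$.

Given a defense for the new task, let $a(x)$ be the fraction of masks with which it accepts $x$. By Hoeffding's inequality, some fixed list of $O(n)$ masks estimates $a(x)$ within $1/12$ for every genuine $x$. The defense for the original task returns $f(x)$ if $x$ is in the range of $g$ and its estimate is at least $2/3$. Otherwise, it flags $x$. This defense has level $k$.

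If it flags a genuine $x$, then $a(x)\le3/4$. If it accepts some $y$ in conflict with $x$, then $a(y)\ge7/12$, and the bijection makes that fraction of the masks of $x$ unsafe. In both cases, at least a quarter of the masks of $x$ are unsafe in the new task. The error is therefore at most $4\rho$. ∎

## F. Proof of Theorem 4.3

Use the construction of Appendix C with $\Delta=N^{(k+1)/(k+2)}$, so that $\lambda=N^{1/(k+2)}$. If $\lambda\le2T^c$, the circuit would have to both accept and reject a perfect matching. Otherwise, let $G^-$ consist of the edges added in the $k$ rounds, and let $G^+=G^-\cup R$.

Suppose that the conclusions of Lemma C.1 hold. By item 4, the maximum matching of $G^-$ has size at most $T^cN/\lambda$. By item 3, a maximal matching of $R$ leaves fewer than $N/T$ vertices unmatched on each side. Thus $G^+$ has a matching of size at least $N/4$.

Arrange the circuit in $k$ levels by adding dummy gates. The proof of Lemma C.4 uses only the thinness of the last layer. It therefore applies to both $G^-$ and $G^+$, with the same tree for the output gate. This tree has the same run on $\emptyset$ and on $R$, except with probability $\beta(s+1)w<1/10$.

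With positive probability, all of these events occur together. The circuit then returns the same value on $G^-$ and $G^+$, so it errs on one of them. ∎
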